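\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Optimizing over Young Diagrams Row by Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn proved that a Young diagram with $n$ cells, of least total cost for given costs on
row and column lengths, can be found in polynomial time. We give a simpler proof.
A double count moves the column costs onto the rows, and a two-term recurrence then
finds an optimal diagram in $O(n^2\log n)$ arithmetic operations.
\end{abstract}

\section{Introduction}

We identify a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ with the Young diagram
having $\lambda_i$ cells in row $i$, and write $\lambda\vdash n$ if it has $n$ cells in all.
Its column lengths form the conjugate partition $\lambda^*$. A function $f$ on
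$[n]=\{1,\dots,n\}$ is applied to a partition by summing over the parts,
$f(\lambda)=\sum_i f(\lambda_i)$. This note concerns a problem of Onn \cite{Onn}.

\vskip.2cm\noindent{\bf Optimization over Young Diagrams.}
The input consists of $n$ and arbitrary $f,f^*:[n]\rightarrow\mathbb{Z}$. The output is a
diagram $\lambda\vdash n$ of least {\em cost} $f(\lambda)+f^*(\lambda^*)$.

\vskip.2cm
The apparent difficulty is that rows and columns must be controlled together.
But the contribution of the columns can be read off from the rows, as the next example illustrates.

\begin{example}
Take $f^*(k)=k^2$ and $\lambda=(4,2,1)$, and fill the rows with successive odd numbers:
$$\begin{array}{cccc}1&1&1&1\\3&3&&\\5&&&\end{array}$$
The column sums $9,4,1,1$ are the squares of the parts of $\lambda^*=(3,2,1,1)$.
Adding by rows instead, we get $f^*(\lambda^*)=\lambda_1+3\lambda_2+5\lambda_3=15$.
\end{example}

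This leads to a short proof of the main theorem of \cite{Onn}, with an explicit bound.

\begin{theorem}\label{main}
For all $f,f^*:[n]\rightarrow\mathbb{Z}$, a diagram $\lambda\vdash n$ of least cost can be
found in polynomial time, using $O(n^2\log n)$ arithmetic operations and comparisons.
\end{theorem}

The proof in \cite{Onn} encodes $\lambda$ and $\lambda^*$ jointly by the corners of the
diagram. For each of the $O(\sqrt n)$ possible numbers of corners it finds a shortest path in
a graph on $O(n^{3.5})$ quadruples. Kouteck\'y and Onn \cite{KO} use the same encoding for
line sums of matrices. We keep from \cite{Onn} the plan of building the diagram from the top
by dynamic programming, counting rows and cells. The simplification is to eliminate
$\lambda^*$ first, so that the encoding, the separation by number of corners, and the graphs
are no longer needed.

Both of our tools are classical. The double count is the one behind the identity
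$\sum_i(i-1)\lambda_i=\sum_j\binom{\lambda^*_j}{2}$, see \cite[Section I.1]{Mac}.
The recurrence is a minimization version of the usual recurrences, going back to Euler,
that count partitions with restricted parts. Related dynamic programs for threshold graphs
appear in \cite[Section 3]{BSS} and \cite[Section 6]{DLMO}.

\section{Proof}

Put $f^*(0)=0$ and write the number $f^*(i)-f^*(i-1)$ in every cell of row $i$.
The entries of a column with $h$ cells add up to $f^*(h)$, so all the entries add up to
$f^*(\lambda^*)$. Adding them by rows instead shows that every diagram with at most $n$
cells has cost
\begin{equation}\label{rows}
f(\lambda)+f^*(\lambda^*)\ =\ \sum_i g_i(\lambda_i)\ ,\qquad\mbox{where}\quad
g_i(j)\ =\ f(j)+j\bigl(f^*(i)-f^*(i-1)\bigr)\ .
\end{equation}

For $0\leq i,m\leq n$ and $j\geq1$, let $V(i,j,m)$ be the least cost of a partition of $m$
into exactly $i$ parts, each at least $j$, or $\infty$ if there is none.
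Thus $V(0,j,0)=0$, and $V(i,j,m)=\infty$ if $i=0<m$ or $ij>m$.
In the remaining case $1\leq ij\leq m$, look at the last part $\lambda_i$.
If it exceeds $j$, then all parts are at least $j+1$. If it equals $j$, then by
\eqref{rows} it contributes $g_i(j)$, and the other parts form an arbitrary partition of $m-j$
into $i-1$ parts, each at least $j$. Hence
\begin{equation}\label{rec}
V(i,j,m)\ =\ \min\bigl\{\,V(i,j+1,m)\,,\ g_i(j)+V(i-1,j,m-j)\,\bigr\}\ .
\end{equation}

Evaluate \eqref{rec} for all triples with $1\leq ij\leq m\leq n$, by increasing $i$ and,
for each $i$, by decreasing $j$. There are at most $n\sum_{i=1}^n n/i=O(n^2\log n)$ triples,
and each takes a constant number of operations. The optimal cost is
$\min_{i\in[n]}V(i,1,n)$, and tracing back the minimizing choices in \eqref{rec} lists the
rows of an optimal diagram from last to first. Every finite value computed is a signed sum of
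$O(n)$ values of $f$ and $f^*$, so the number of bit operations is polynomial in the
input length as well. This proves Theorem \ref{main}.\hfill$\Box$

\vskip.2cm
To illustrate, take the instance $n=6$, $f(k)=f^*(k)=k^2$ of \cite{Onn}.
Here $g_i(j)=j^2+(2i-1)j$, and the values $V(i,1,6)$ for $i=1,\dots,6$ are
$42,30,28,30,34,42$. Tracing back from $i=3$ gives
$$V(3,1,6)\ =\ g_3(1)+g_2(2)+g_1(3)\ =\ 6+10+12\ ,$$
and so the diagram $(3,2,1)$ is optimal.

\vskip.2cm
Finally, it is remarked in \cite{Onn} that the {\em type}, the number $k$ of distinct parts,
may also be prescribed. This too follows from \eqref{rows}. For $0\leq k\leq n$ define $V_k$
like $V$, allowing only partitions of type $k$. Then $V_0(0,j,0)=0$, and all other entries
with $i=0$, $k=0$ or $ij>m$ are $\infty$. For the rest, distinguishing the number $c$ of
parts equal to $j$ gives
$$V_k(i,j,m)=\min\Bigl\{V_k(i,j+1,m)\,,\
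\min_{c\in[i]}\Bigl(V_{k-1}(i-c,j+1,m-cj)+\sum_{h=i-c+1}^{i}g_h(j)\Bigr)\Bigr\}\ ,$$
which is evaluated in the same order, and traced back as before, in polynomial time.

\end{document}
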